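# A Complexity Trichotomy for Production-Transportation Problems with Concave Production Cost on Minor-Closed Classes of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the uncapacitated production-transportation problem, with concave production cost, linear transportation cost and arbitrarily many factories, on every minor-closed class of supply networks. If the class omits $T\times K_2$ for some tree $T$, the problem can be solved exactly in quasi-polynomial time. If it contains all series-parallel graphs, the problem is NP-hard even for quadratic costs. On every other class, networks with $n$ vertices can be solved in time $2^{O(n^\varepsilon)}$ for every $\varepsilon>0$, but no deterministic algorithm succeeds with quasi-polynomially many cost evaluations. On these classes the quadratic case is neither NP-hard nor solvable in quasi-polynomial time, unless NP $\subseteq$ SUBEXP. One dynamic program attains both upper bounds, which do not depend on the size of the demands.

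**Key words:** Concave minimization, production-transportation problem, dynamic programming, graph minors, NP-intermediate problem.

## 1. Introduction

Consider a corporation whose factories enjoy economies of scale, each factory being able to deliver only to certain warehouses. The permitted deliveries form a bipartite graph $G$ with $n$ vertices, the *supply network*. Its two sides are the factories $I$ and the warehouses $J$. The corporation has to solve

$$(\mathrm P)\quad\left|\begin{array}{ll}\text{minimize}&\displaystyle\sum_{ij\in E(G)}c_{ij}x_{ij}+\sum_{i\in I}f_i(z_i)\\ \text{subject to}&\displaystyle\sum_j x_{ij}=z_i\ \ (i\in I),\qquad \sum_i x_{ij}=d_j\ \ (j\in J),\qquad x\geqslant0.\end{array}\right.$$

Here $d_j>0$, every warehouse has a neighbor, and each $f_i$ is a concave function on $[0,\infty)$ given by a value oracle. Time is measured in arithmetic operations and evaluations. In the *quadratic case* the $f_i$ are explicit polynomials of degree at most two, all data are rational, and time is measured in bit operations.

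Problem (P) contains uncapacitated facility location and is NP-hard. Tuy *et al.* [17] solved it in strongly polynomial time for a fixed number of factories; see also [12]. Kuno and Utsunomiya [13] let the number of factories grow. They considered one head factory and many branch factories serving disjoint regions, and gave a dynamic program whose time is polynomial in $n$ and the total demand. Their work raises the question of which supply networks allow many factories to be handled efficiently, without any dependence on the demands.

We answer this question for all minor-closed classes. Let $T\times K_2$ consist of two copies of a tree $T$, with corresponding vertices joined by edges called *rungs*. A graph is *series-parallel* if it has no $K_4$ minor. Let $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.

**THEOREM 1.1.** *Let $\mathcal C$ be a minor-closed class of graphs, and restrict (P) to networks in $\mathcal C$.*

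*(a) If $\mathcal C$ omits $T\times K_2$ for some tree $T$, then (P) can be solved in time $2^{(\log n)^{O(1)}}$.*

*(b) If $\mathcal C$ contains every $T\times K_2$ but omits some series-parallel graph, then (P) can be solved in time $2^{O(n^\varepsilon)}$ for every $\varepsilon>0$. Every deterministic algorithm needs $2^{2^{\Omega(\sqrt{\log n})}}$ evaluations in the worst case. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, the quadratic case is neither NP-hard nor solvable in quasi-polynomial time.*

*(c) If $\mathcal C$ contains every series-parallel graph, then the quadratic case is NP-hard, and every deterministic algorithm for (P) needs $2^{\Omega(\sqrt n)}$ evaluations in the worst case.*

*The constants depend on $\mathcal C$ and $\varepsilon$. The lower bounds hold with zero transportation costs and with production costs that are nondecreasing up to the total demand.*

All three cases occur, and the bound in (a) cannot be made polynomial in the oracle model (Section 6). Case (b) shows that a restriction on the shape of the network alone can make a classical concave program NP-intermediate, under the stated assumption.

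Among related results, Erickson *et al.* [7] solve uncapacitated concave-cost flow problems on planar networks with the terminals on few faces, and Ahmed *et al.* [1] treat grids. Del Pia and Khajavirad [6] prove that box-constrained quadratic programming is strongly polynomial on forests and strongly NP-hard at treewidth two. They measure the interaction graph of the variables, where concave instances of bounded treewidth are easy. In (P), one factory couples all its deliveries. Intermediate complexity on graph classes has been observed in automated planning [2]. Chudnovsky *et al.* [5] describe the series-parallel graphs that exclude a given series-parallel graph; we do not use their theorem.

Several of our tools are familiar. Linearization of the production cost underlies the parametric method of [17]. Keeping only extreme states in a dynamic program is standard in parametric optimization [8]. Our analysis uses Megiddo's parametric simulation [14], and halving arguments of the kind used by Gusfield [11].

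Section 2 decomposes (P) and presents the algorithm. Section 3 develops a method for bounding its tables, which Section 4 applies to minor-closed classes. Section 5 proves the lower bounds, and Section 6 discusses particular networks.

## 2. Decomposition of (P) into Subproblems

### 2.1. Definition of the Subproblems

The feasible region of (P) is a product of simplices, so some optimal solution serves every warehouse from a single factory. We call such a choice of suppliers a *plan*. A *partial plan on* a vertex set $X$ chooses suppliers for the warehouses in $X$.

Only finitely many outputs occur in plans. By concavity, each such output $z^0$ of factory $i$ has a *slope* $\lambda_i$ such that all these outputs $z$ satisfy

$$f_i(z)\leqslant f_i(z^0)+\lambda_i(z-z^0).\tag{2.1}$$

Let $B\subseteq V(G)$, and let $H$ be a union of components of $G-B$. A *labelling* of $B$ gives each warehouse in $B$ a supplier and each factory $i\in B$ a number $\lambda_i$.

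For a partial plan $\tau$ on $H$, let $\mathrm{cost}(\tau)$ be the transportation cost of the warehouses in $H$ plus the production cost of the factories in $H$. The outputs of these factories include their deliveries to $B$. Let $z_i(\tau)$ be the demand that $\tau$ assigns to $i$. The subproblem is

$$\text{minimize}\quad \mathrm{cost}(\tau)+\sum_{i\in B\cap I}\lambda_iz_i(\tau).\tag{2.2}$$

**LEMMA 2.1.** *Suppose $\sigma^*$ is the unique optimal plan. Label the warehouses of $B$ as in $\sigma^*$, and its factories by slopes at their outputs under $\sigma^*$. Then $\sigma^*|H$ is the unique optimal solution of (2.2).*

*Proof.* By (2.1), replacing $\sigma^*|H$ by $\tau$ changes the total cost by at most the change in (2.2). □

### 2.2. Dynamic Programming Recursion

Fix the labels of the warehouses in $B$. The *point* of $\tau$ is $((z_i(\tau))_{i\in B\cap I},\mathrm{cost}(\tau))$. A point is *extreme* if, for some $\lambda$, it is the only point minimizing (2.2).

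For a node $\nu$ of a rooted tree decomposition, let $B_\nu$ be the intersection of its bag with that of its parent; at the root, $B_\nu=\emptyset$. Let $H_\nu$ consist of the vertices occurring only at or below $\nu$. It is a union of components of $G-B_\nu$.

**ALGORITHM A** (for networks of treewidth at most a constant $w$).

*Step 1.* Compute a rooted binary tree decomposition of width at most $w$ with $O(n)$ nodes [3].

*Step 2.* For each node $\nu$, from the leaves upward, do the following:

1° Choose suppliers for the warehouses in the bag of $\nu$, and one entry from the corresponding table of each child, in all possible ways. This gives partial plans on $H_\nu$.

2° For each labelling of the warehouses in $B_\nu$, store in a table one of these partial plans for each extreme point.

*Step 3.* Output the plan stored at the root. □

**LEMMA 2.2.** *Algorithm A solves (P) in time polynomial in $n$ and the size of its largest table.*

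*Proof.* We show inductively that 1° generates every extreme point. Let $\tau$ give the only point minimizing (2.2) for $\lambda$. Label the factories of the bag outside $B_\nu$ by slopes at their outputs under $\tau$. Replace the part of $\tau$ belonging to each child by a stored entry that is optimal for these labels. By (2.1) the value (2.2) does not increase, so the point is unchanged.

A point is not extreme exactly when it lies on or above the convex hull of the other points. The dimension is fixed, so by Carathéodory's theorem this can be tested by enumeration in strongly polynomial time. □

## 3. Bounding the Tables

We will bound the tables by showing that a few rounds of linear comparisons identify the optimal plan. These comparisons serve only in the analysis and are never performed.

In Sections 3 and 4, $n\geqslant4$ is an upper bound on the number of vertices. We also allow each warehouse $j$ to buy from an *outside supplier* at a unit price $c_{*j}$. Lemma 2.1 is unaffected, and large outside prices give back (P).

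### 3.1. Inquiries

Fix $G$ and the demands. The *data* are the prices and the functions $f_i$. A *query* asks for the sign of a linear combination of prices and values $f_i(z)$. A list of partial plans on $X$ is *valid* if it contains $\sigma^*|X$ whenever the data have a unique optimal plan $\sigma^*$.

An *$(R,W)$-inquiry* for $X$ is a decision tree with at most $R$ rounds. Each round poses at most $W$ queries with at most $W$ terms each. The outcome is a nonempty valid list of at most $W$ partial plans on $X$. We call $X$ *$(R,W)$-listable in $G$* if such an inquiry exists for all demands.

For a family of pairs $(G,X)$, we say that $X$ has *exponent $\varepsilon$ in $G$* if it is $(R,W)$-listable with

$$R\leqslant(\log n)^{O(1)},\qquad \log W\leqslant n^\varepsilon(\log n)^{O(1)},$$

the constants being uniform over the family. A class of networks has exponent $\varepsilon$ if $V(G)$ has exponent $\varepsilon$ in $G$ for its members. Every class has exponent 1, since we may list all plans.

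**LEMMA 3.1.**

*(i) If $X_l$ is $(R,W_l)$-listable in $G$ for $l=1,\dots,k$, then $\bigcup_l X_l$ is $(R,k\prod_l W_l)$-listable in $G$.*

*(ii) If $V(C)$ is $(R,W)$-listable in $C$ for every component $C$ of $G$, then $V(G)$ is $(R+1,(nW)^{O(1)})$-listable in $G$.*

*(iii) If $V(G)$ is $(R,W)$-listable in $G$, then $V(H)$ is $(R,W)$-listable in $H$ for every induced subgraph $H$.*

*Proof.* For (i) and (ii), run the inquiries in parallel. In (i) take all combinations of entries. In (ii) select the cheapest entry for each component.

For (iii), extend an instance on $H$ to $G$. New factories have cost zero, new warehouses have demand one and outside price zero, and new edges have price $M$. Every query becomes $\xi+aM$, with $\xi$ a query on $H$ and $a$ known. For large $M$ its sign is that of $a$, or that of $\xi$ if $a=0$. □

**LEMMA 3.2.** *Let $|B|=b$, let $H$ be a union of components of $G-B$, and let $X$ be $(R,W)$-listable in $H$. Then $X\cup B$ is $(R+1,(nW)^{O((b+1)(R+1))})$-listable in $G$. Moreover, for all data, the list includes $\tau|X$ whenever $\tau$ is the unique optimal solution of (2.2) for some labelling.*

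*Proof.* By Lemma 2.1 it suffices to obtain the last property, recording with each entry the labels of the warehouses in $B$. Treat the at most $n^b$ choices of these labels in parallel.

For given $\lambda$, problem (2.2) is an instance on $H$. The arguments of the $f_i$ are shifted, and the outside price of $j$ is the least of $c_{*j}$ and the numbers $c_{ij}+\lambda_i$ for its neighbors $i\in B$. Find these minima in one round, and then run the inquiry for $X$. This is a tree of depth $R+1$ with at most $W'=W+n^3$ queries per node. Each query has the form $\xi_l+a_l\cdot\lambda$, with $\xi_l$ a query on $G$ and $a_l$ known.

Call a node *live* if it is reached for some $\lambda$. Since $W'$ affine functions of at most $b$ variables have at most $(2W'+1)^b$ sign vectors, a live node has at most that many live children.

A child is live if a certain system of sign conditions on the $\xi_l+a_l\cdot\lambda$ is solvable. By the theorem of the alternative [16, Theorem 22.6], solvability is determined by the signs of the sums $\sum\mu_l\xi_l$, where $\sum\mu_la_l=0$ runs over the linear dependencies of minimal support. These supports have at most $b+1$ elements. Hence one round with $((R+1)W'+1)^{b+1}$ queries per live node finds all live children.

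Proceed level by level, and output the union of the lists at the live leaves. □

**COROLLARY 3.3.** *If $V(G)$ is $(R,W)$-listable in $G$, then the tables of Algorithm A have size $(nW)^{O(R+1)}$. In particular, on a class of bounded treewidth and exponent $\varepsilon$, the algorithm takes time $2^{n^\varepsilon(\log n)^{O(1)}}$.*

*Proof.* Choose a witnessing $\lambda$ for each extreme point in a table at $\nu$. Make the outside prices prohibitive, and perturb the other prices slightly and generically. Each of these finitely many subproblems now has a unique optimal solution, whose unperturbed point is the chosen one. By Lemmas 3.1(iii) and 3.2, all these solutions appear in a single list of the stated size. □

### 3.2. Combining Lists

**LEMMA 3.4.** *Suppose valid lists of size at most $Q$ are given on some components of $G-v$. Then $O(1)$ rounds with $(nQ)^{O(1)}$ queries yield a valid list of size at most $nQ$ on their union.*

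*Proof.* If $v$ is a warehouse, select the cheapest entry of each list for each supplier of $v$.

If $v$ is a factory, (2.2) makes every entry an affine function of $\lambda_v$ with known slope. Compare the intercepts and sort the crossing points. This determines the lower envelope of each list. Together their breakpoints cut the real line into at most $nQ$ open intervals. For each interval, output the combination of the best entries. By Lemma 2.1, the restrictions of $\sigma^*$ are strictly best at some $\lambda_v$, hence on one of the intervals. □

**LEMMA 3.5.** *Let $K$ be an induced subgraph of $G$, and let $X$ be $(R,W)$-listable in $K$. Suppose each component of $G-V(K)$ has exactly one neighbor $v$ in $K$, and that $X$ contains $v$ and its neighbors in $K$. Given valid lists of size at most $Q$ on these components, $O(R+1)$ rounds with $(nQW)^{O(1)}$ queries yield a valid list on $X\cup(V(G)\setminus V(K))$ of size at most $W$.*

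*Proof.* For each $v$, use Lemma 3.4 to obtain one list on the union $P$ of the components attached at $v$. If $v$ is a factory, replace $f_v$ by

$$\tilde f_v(z)=\min_{\tau\text{ listed}}\{f_v(z+z_v(\tau))+\mathrm{cost}(\tau)\},$$

which is concave. If $v$ is a warehouse, let $A_0$ be the least cost of an entry when $v$ is served from $K$. Let $A_1$ be the least cost, including the transportation cost of $v$, when $v$ is served from $P$ or from outside. Give $v$ the outside price $(A_1-A_0)/d_v$.

Every plan of the resulting instance on $K$ extends to a plan on $G$ of the same cost, up to a constant. Since the lists are valid, the plan induced by $\sigma^*$ is the unique optimum on $K$.

Run the inquiry for $X$, inserting before each round the comparisons that evaluate the required minima. Each resulting entry determines the supplier of $v$, or the demand of $K$ assigned to $v$. One more round therefore finds its cheapest listed extension. □

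**LEMMA 3.6.** *Let $G$ have treewidth at most $w$. Suppose that for any two distinct factories $s,t$ there is a set $X_{st}$ of exponent $\varepsilon$ in $G$ whose warehouses separate $s$ from $t$. Then $V(G)$ has exponent $\varepsilon$ in $G$.*

*Proof.* Run the $(R,W)$-inquiries for all $X_{st}$ in parallel.

A *task* consists of a vertex set $P$, at most one factory $r\notin P$ called its root, and a partial plan $\tau$ on warehouses outside $P$. We require that every neighbor of $P$ outside $P$ is either $r$ or a warehouse fixed by $\tau$. The task asks for a list on $P$ that is valid if $\tau$ agrees with $\sigma^*$. We start with $P=V(G)$.

Choose $Y\subseteq P$ with $|Y|\leqslant w+1$ such that the components of $G[P]-Y$ have at most $|P|/2$ vertices. Let $D$ consist of the warehouses of $P$ that lie in $Y$, or in $X_{st}$ for two factories $s,t\in Y\cup\{r\}$. There are $(nW)^{O(1)}$ candidates $\tau'$ for $\sigma^*|D$.

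Every component of $G[P]-Y-D$ is adjacent to at most one factory of $Y\cup\{r\}$. Together with $\tau\cup\tau'$, it therefore forms a task of at most half the size. Solve all these tasks in parallel.

For each $\tau'$, merge the lists having the same root $v$ by Lemma 3.4, applied with the fixed warehouses deleted. If $v\in Y$, each merged entry determines the entire output of $v$. Keep only the cheapest entry, counting $f_v$. Also keep only the cheapest entry for each task without a root. Combine these entries with $\tau'$ and the merged list for $r$, and take the union over $\tau'$.

Each of the $O(\log n)$ levels takes $O(1)$ rounds. It multiplies the number of tasks and the list size by $(nW)^{O(1)}$. Thus $V(G)$ is $(R+O(\log n),(nW)^{O(\log n)})$-listable. □

A *block* is a maximal connected subgraph without a cut vertex.

**LEMMA 3.7.** *If a class of bounded treewidth has exponent $\varepsilon$, then so does the class of networks whose blocks all belong to it.*

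*Proof.* By Lemma 3.1(ii), assume $G$ is connected. Root its block tree at a vertex $r_0$. For a block $A$, let $r_A$ be its vertex nearest to $r_0$, and let $P_A$ be the component of $G-r_A$ containing $A-r_A$. The *level* of $A$ is $\lfloor\log_2|P_A|\rfloor$. At most one child of a block has the same level as that block. Hence the blocks split into descending chains of constant level.

Let $A_1,\dots,A_k$ be a maximal such chain. Put $r=r_{A_1}$ and $H=(\bigcup_l A_l)-r$. Each set $V(A_l)\setminus\{r\}$ has exponent $\varepsilon$ in $H$, by Lemma 3.1(iii) and Lemma 3.2 with $b\leqslant2$. Any two factories of $H$ are separated by the warehouses in one of these sets. By Lemma 3.6, $V(H)$ has exponent $\varepsilon$ in $H$.

Obtain $K$ from $G$ by deleting the sets $P_A$ of lower level that hang from $H$. By Lemma 3.2, $V(H)\cup\{r\}$ is $(R,W)$-listable in $K$, with bounds of exponent $\varepsilon$ that are the same for all chains. Given lists of size $W$ for the deleted sets, Lemma 3.5 yields a list on $P_{A_1}$, again of size $W$.

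Process the $O(\log n)$ levels upward, treating the chains of each level in parallel. Finish by applying Lemma 3.4 at $r_0$, and by enumerating the suppliers of $r_0$ if it is a warehouse. □

## 4. Algorithm A on Minor-Closed Classes

### 4.1. Two Families of Graphs

Fix $q\in\{1,2\}$. Let $D_0$ be an edge whose ends are its terminals. Put in series an edge, $q$ copies of $D_h$, and another edge. Let $D_{h+1}$ be the parallel composition of two copies of the result. In a *rooted minor*, the branch sets of the two terminals must contain two prescribed vertices, normally the terminals of the larger graph.

Let $\mathcal D$ be the class of two-terminal multigraphs generated from an edge by three operations: interchanging the terminals, parallel composition, and *extension*. An extension adds a new vertex, which may or may not be joined to a terminal, and makes it a terminal in place of that one.

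The class $\mathcal D$ is closed under subdivision. It is also closed under *attaching* a member, by one of its terminals, at a terminal of another member. To see this, extend its other terminal without an edge and compose in parallel.

**LEMMA 4.1.** *For $q=1$, each $D_h$ is a subgraph of some $T\times K_2$; each $T\times K_2$ belongs to $\mathcal D$; and each member of $\mathcal D$ is a minor of some $D_h$. For $q=2$, each $D_h$ is series-parallel, and each series-parallel graph is a minor of some $D_h$.*

*Proof.* For the first assertion take a complete binary tree. The graph $T\times K_2$ is the parallel composition of the rung at the root with the twice extended products of the subtrees.

A parallel composition or an extension of rooted minors of $D_h$ is a rooted minor of $D_{h+1}$. For $q=2$ the same holds for series composition. Finally, every series-parallel graph is a subgraph of one built from edges by series and parallel compositions. □

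Call a 2-connected graph *$h$-rich* if it has a $D_h$ minor rooted at any two distinct vertices. By Menger's theorem, a 2-connected graph with an $h$-rich subgraph is itself $h$-rich. Fix $w$, and let $\mathcal G_h$ consist of the networks of treewidth at most $w$ that have no $h$-rich subgraph. The class $\mathcal G_0$ consists of forests, so it has exponent 0 by Lemma 3.7.

For a block $A$ of a connected graph $L$, let $\pi_A(v)$ be the vertex of $A$ nearest to $v$. The block *lies between* $a$ and $a'$ if $\pi_A(a)\ne\pi_A(a')$.

The *core* of a nonempty set $N$ in $L$ is the union of $N$ and the blocks lying between two vertices of $N$. It is a connected induced subgraph. The components left after deleting it are its *pendants*. Each pendant has exactly one neighbor in the core, its *attachment*.

A *leg* from $S_1$ to $S_2$ is a connected subgraph $L$, disjoint from both sets, with a vertex $a_1$ adjacent to $S_1$ and a vertex $a_2$ adjacent to $S_2$, such that at least $q$ blocks of $L$ between $a_1$ and $a_2$ are $h$-rich.

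**LEMMA 4.2.** *In a member of $\mathcal G_{h+1}$, there are no four disjoint legs between two disjoint connected sets $S_1,S_2$.*

*Proof.* Suppose there are. Trim each leg to its blocks between $a_1$ and $a_2$, and add one edge to each $S_k$. Trim each $S_k$ to a minimal tree containing the ends of these four edges. The union is 2-connected. We show that it is $(h+1)$-rich.

Let $u,u'$ be distinct vertices of the union. It suffices to find two legs, and two disjoint connected sets avoiding them, such that one set contains $u$, the other contains $u'$, and both legs run between the sets. Indeed, by richness each leg contracts to $q$ copies of $D_h$ in series.

If $u,u'$ lie in different parts among the two trees and four legs, assign one of them to each tree, absorbing its leg if it lies in one. At least two legs remain.

If they lie in the same leg, that leg together with an edge $a_1a_2$ is 2-connected. The leg therefore contains two disjoint paths from $\{u,u'\}$ to $\{a_1,a_2\}$. Absorb these paths into the trees.

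If they lie in the same tree, delete an edge of that tree separating them. By minimality both pieces meet a leg, and one piece meets at least two legs. Join the other piece to the opposite tree through one of its own legs. □

### 4.2. Separating Two Factories

We use two facts about connected subgraphs of a graph with a tree decomposition.

- If a family has no four disjoint members, then some three bags together meet all its members [15].
- If every member of one family meets every member of another, then one bag meets all members of one of the two families.

For the second fact, consider the corresponding subtrees. Those of the first family either have a common node, or two of them are disjoint. In the latter case every subtree of the second family contains the path joining these two.

Let $G\in\mathcal G_{h+1}$, and let $s_1,s_2$ be distinct factories.

**PROCEDURE B.** Start with $G'=G$, $S_k=\{s_k\}$, $B=\{s_1,s_2\}$ and $U=V(G)\setminus B$. While $U\neq\emptyset$, do the following:

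1° Choose $Y\subseteq U$, with $|Y|\leqslant3(w+1)$, meeting every leg of $G'$ from $S_1$ to $S_2$ inside $U$.

2° For a component $C$ of $G[U]-Y$, let $N_k(C)$ consist of its vertices adjacent to $S_k$ in $G'$. Call $C$ *active* if both sets are nonempty. For each active $C$, choose a side $k$ and delete from $G'$ the edges between $C$ and $S_k$.

3° Take a minimal $Y'\subseteq Y$ separating $S_1$ from $S_2$ in $G'$. Let $S_k^+$ be the component of $G'-Y'$ containing $S_k$. By symmetry assume $|S_1^+\setminus S_1|\leqslant|U|/2$. Replace $U$ by $S_1^+\setminus S_1$. Replace $S_2$ by the union of $S_2^+$, $Y'$, and the components of $G'-Y'$ other than $S_1^+$ that are adjacent to $Y'$. Add $Y'$ to $B$, and delete from $G'$ the edges between $S_1$ and $Y'$. □

**LEMMA 4.3.** *Whatever sides are chosen, Procedure B stops after $O(\log n)$ passes with $|B|=O(\log n)$. In each pass, the active components are components of $G-(B\cup Y)$ and contain no leg. The warehouses in the final $B$ and in the chosen sets $N_k(C)$ separate $s_1$ from $s_2$ in $G$.*

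*Proof.* The following properties hold at the start of each pass.

- The sets $S_1,S_2,U$ are disjoint, each $S_k$ is connected in $G'$, and $B\subseteq S_1\cup S_2$.
- No edge of $G'$ joins $S_1$ to $S_2$ or leaves $S_1\cup S_2\cup U$.
- We have $G'[U]=G[U]$, and every edge of $G$ leaving $U$ ends in $B$.

Given these, 1° is possible by Lemma 4.2, and after 2° the set $Y$ separates $S_1$ from $S_2$. By minimality, each vertex of $Y'$ is adjacent to $S_2^+$, so the new $S_2$ is connected. An edge of $G$ leaving the new $U$ ends in $Y'$ or outside the old $U$, hence in the new $B$. The other properties are immediate.

The set $U$ is at least halved in each pass. When it is empty, every $s_1$–$s_2$ path of $G$ uses a deleted edge. Both ends of such an edge lie in $B$ or in a chosen set $N_k(C)$, and one end is a warehouse. □

The set $B$ has exponent 0 by enumeration. In view of Lemmas 3.1(i) and 3.6, it remains to choose the sides so that, in each pass, the union of the chosen sets has small exponent. We write $B'=B\cup Y$.

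### 4.3. The Upper Bounds

**THEOREM 4.4.** *For $q=1$, every class $\mathcal G_h$ has exponent 0.*

*Proof.* Assume this for $\mathcal G_h$. By Lemma 3.7 it suffices to consider 2-connected $G\in\mathcal G_{h+1}$. Consider one pass of Procedure B.

In each active component $C$, take the core of $N_1(C)\cup N_2(C)$. If a block lies between two vertices of this union, then it lies between a vertex of $N_1(C)$ and a vertex of $N_2(C)$, because both sets are nonempty. Since $C$ is not a leg, no block of the core is $h$-rich.

Call a pendant *bad* if it has an $h$-rich subgraph. By 2-connectivity, there are two disjoint paths from that subgraph to the complement of the pendant. Thus a bad pendant contains a leg between two vertices of $B'$, or between a vertex of $B'$ and its own attachment.

By Lemma 4.2, at most three bad pendants give the same pair of vertices of $B'$. Also, at most three give a leg from the same $y\in B'$ to their attachments. To see this, apply the lemma to $\{y\}$ and to the connected set formed by all the cores and a set $S_k$ not containing $y$. Hence there are $O(\log^2n)$ bad pendants. Let $D$ be the set of their attachments.

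Let $H$ be induced by the cores and the pendants that are not bad, with $D$ removed. It is a union of components of $G-(B'\cup D)$. Each block of $H$ lies in a core, or in a pendant together with its attachment. It therefore belongs to $\mathcal G_h$ after the deletion of at most one vertex.

By Lemmas 3.2 and 3.7, $V(H)$ has exponent 0 in $H$. Since $|B'\cup D|=O(\log^2n)$, Lemma 3.2 shows that $V(H)\cup B'\cup D$ has exponent 0 in $G$. This set contains $N_1(C)\cup N_2(C)$ for every active $C$, so any choice of sides works. □

**THEOREM 4.5.** *For $q=2$, every class $\mathcal G_h$ has exponent $\varepsilon$ for every $\varepsilon>0$.*

*Proof.* Assume this for $\mathcal G_h$. We show that if $\mathcal G_{h+1}$ has exponent $\varepsilon\in(0,1]$, then it has exponent $\varepsilon-\varepsilon^3/8$. Starting from 1, finitely many repetitions bring the exponent below any positive number.

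Put $\alpha=\varepsilon^2/8$ and $\gamma=\varepsilon/4$, and consider one pass of Procedure B.

First take the active components with at most $n^{1-\alpha}$ vertices. They belong to $\mathcal G_{h+1}$. By Lemmas 3.1(ii) and 3.2, their union has exponent $\varepsilon(1-\alpha)=\varepsilon-\varepsilon^3/8$ in $G$. Choose their sides arbitrarily.

Let $C$ be one of the at most $n^\alpha$ other active components. Call a connected subgraph of $C$ *$k$-good* if it has an $h$-rich block lying between two of its vertices in $N_k(C)$.

A 1-good subgraph $L_1$ and a 2-good subgraph $L_2$ must meet. Otherwise join them by a shortest path in $C$, with ends $v_1\in L_1$ and $v_2\in L_2$. The rich block of $L_k$ lies between $v_k$ and some vertex of $N_k(C)$. The union of $L_1$, $L_2$ and the path would then be a leg.

Consequently, for some $k$, a set $Y_C$ of at most $w+1$ vertices meets all $k$-good subgraphs. Choose this side. Let $H$ be the union of the components of $C-Y_C$ that meet $N_k(C)$. In each of them take the core of its vertices in $N_k(C)$, and let $X$ be the union of these cores. No core has an $h$-rich block, so $G[X]\in\mathcal G_h$.

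Let $D$ consist of the attachments of the pendants with more than $n^{1-\gamma}$ vertices. Then $|D|\leqslant n^\gamma$. Obtain $K$ from $H$ by deleting all pendants whose attachments are not in $D$. The set $X\setminus D$ induces a union of components of $K-D$, and it has exponent $\gamma$ in that union by the hypothesis on $\mathcal G_h$. By Lemma 3.2, $X$ has exponent $2\gamma$ in $K$.

Each deleted pendant has at most $n^{1-\gamma}$ vertices. By Lemma 3.2 it has exponent $\varepsilon(1-\gamma)$ in $H$. Since $2\gamma\leqslant\varepsilon(1-\gamma)$, Lemma 3.5 shows that $X$ has exponent $\varepsilon(1-\gamma)$ in $H$. Apply Lemma 3.2 once more, with the $O(\log n)$ vertices of $B'\cup Y_C$. It follows that $N_k(C)\subseteq X\cup Y_C$ has the same exponent in $G$.

By Lemma 3.1(i), the union over these components $C$ has exponent

$$\alpha+\varepsilon(1-\gamma)=\varepsilon-\varepsilon^2/8\leqslant\varepsilon-\varepsilon^3/8.\qquad\square$$

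*Proof of the upper bounds in Theorem 1.1.* By Lemma 4.1, $\mathcal C$ omits some $D_h$, with $q=1$ in case (a) and $q=2$ in case (b). Since $D_h$ is planar, $\mathcal C$ has treewidth at most some $w$ [15]. Its networks therefore lie in $\mathcal G_h$. Apply Corollary 3.3 and Theorems 4.4 and 4.5. In the quadratic case, all numbers used by Algorithm A have polynomial length. □

## 5. Lower Bounds

### 5.1. Circuits and Readers

A *circuit* is a loopless multigraph with a variable $x_e\in\{0,1\}$ on each edge and an objective

$$c(x)-\sum_v\alpha_v\,\ell_v(x)^2.\tag{5.1}$$

Here $c$ is linear, $\alpha_v\geqslant0$, $\ell_v$ is a linear form in the variables at $v$, and all coefficients are rational.

**LEMMA 5.1.** *A circuit can be converted in polynomial time into a quadratic instance of (P) with zero transportation costs and with production costs nondecreasing up to the total demand. The network has linear size and is a subgraph of a subdivision of the circuit. Its optimal plans correspond to the minimizers of (5.1), and the optimal values differ by a known constant. Each vertex $v$ becomes a factory whose output is an increasing affine function of $\ell_v$.*

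*Proof.* Rescale so that the $\ell_v$ have integer coefficients. For each edge $e$ create a factory $m_e$. Link it to each end $v$ according to the coefficient $a$ of $x_e$ in $\ell_v$.

- If $a<0$, insert a warehouse of demand $|a|$ between $m_e$ and $v$.
- If $a\geqslant0$, insert a path $m_e,j',m',j,v$. Here $m'$ is a new factory, and $j',j$ are warehouses of demands $1$ and $a$. Omit $j$ if $a=0$.

Give each new factory the cost $Mz(\Delta-z)$, where $\Delta$ is the total demand adjacent to it. For a sufficiently large $M$ of polynomial length, each new factory serves all or none of its neighbors in an optimal plan. Such plans correspond bijectively to vectors $x$, with $x_e=1$ when $m_e$ serves its neighbors.

Each link contributes $ax_e$ plus a constant to the output of $v$. Hence a concave quadratic cost at $v$ represents $-\alpha_v\ell_v^2$, and linear costs at the $m_e$ represent $c$. Finally, add the same large linear term to all production costs. This changes the objective by a constant. □

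Let $a=(a_1,\dots,a_b)$ be a vector of positive integers with distinct subset sums, and let $K\subseteq\{1,\dots,b\}$. A *$K$-reader for $a$* is a circuit with terminals $s,t$, whose objective $E$ has $\alpha_s=\alpha_t=0$. It has a linear form $p$ in the variables at $s$, and distinct *output* edges $e_k$ at $t$, for $k\in K$. We require:

1. $E\geqslant p^2$ for all $x$.
2. If $E=p^2$, then $p=a\cdot\beta$ for some $\beta\in\{0,1\}^b$, and $x_{e_k}=\beta_k$ for $k\in K$.
3. Every $\beta\in\{0,1\}^b$ arises in this way.

The reader is *full* if $K=\{1,\dots,b\}$. A single edge with $E=p=x_e$ is a full reader for $a=(1)$.

A *bundle* at $v$ consists of readers for the same $a$, with their terminals $s$ identified as $v$. Let $\bar E_v$ and $\bar p_v$ be the means of their functions $E_i$ and $p_i$, and put

$$\Pi_v=\bar E_v-\bar p_v^{\,2}=\operatorname{mean}(E_i-p_i^2)+\operatorname{mean}\big((p_i-\bar p_v)^2\big)\geqslant0.$$

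Thus $\Pi_v=0$ exactly when all readers attain equality with the same $\beta$. We then say that the bundle *holds* $\beta$. In particular, readers for disjoint sets $K$, composed in parallel, form a reader for the union of these sets.

For $b\geqslant2$, we can add any quadratic polynomial $g(\beta)$ without constant term to a bundle. For each pair $\{k,l\}$, include a $\{k,l\}$-reader ending at a new vertex. Apply to its two outputs the identity, valid for binary $x,x'$,

$$\pm2xx'=x+x'-(x\mp x')^2.$$

This gives a function $\hat g$ of the form (5.1), with squares only at the new vertices, which equals $g(\beta)$ whenever the bundle holds $\beta$.

### 5.2. Construction of Readers

**LEMMA 5.2.** *If $b$ is a power of two, then a full reader for some $b$-vector can be constructed in polynomial time. It has $b^2$ edges and is built by series and parallel compositions.*

*Proof.* Start from a single edge. Given a full reader for $a$, take vertices $s,u,t$. Place at $s$ a bundle of two copies, ending at $u$ and $t$. Place at $u$ a bundle of two copies, ending at $s$ and $t$. Let $X$ and $Y$ be the inner products of $a$ with the outputs at $u$ and at $s$, respectively. For a large integer $\Lambda>\sum a_k$, put

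$$p'=\Lambda\bar p_s+Y,\qquad E'=(\Lambda^2+1)(\bar E_s+\bar E_u)-(\Lambda\bar p_u-X)^2.$$

Expanding the squares gives

$$E'-p'^2=(\Lambda^2+1)(\Pi_s+\Pi_u)+2\Lambda(\bar p_uX-\bar p_sY)+(\bar p_s^2-X^2+\bar p_u^2-Y^2).\tag{5.2}$$

If the bundles at $s$ and $u$ hold $\beta$ and $\gamma$, then $X=\bar p_s=a\cdot\beta$ and $Y=\bar p_u=a\cdot\gamma$, so (5.2) vanishes. Otherwise its first term dominates and (5.2) is positive. We have obtained a full reader for $(\Lambda a,a)$, with four times as many edges.

To bound the numbers, let $L\geqslant2$ bound the number of edges, the entries of $a$, the absolute values of all coefficients, and their common denominator. A nonzero $\Pi_v$ is at least $L^{-O(1)}$, and the last two expressions in parentheses in (5.2) are at most $L^{O(1)}$ in absolute value. Hence $\Lambda=L^{O(1)}$ suffices, and the new bound is $L^{O(1)}$. After $\log_2 b$ steps all numbers have $b^{O(1)}$ bits. □

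This construction puts large readers in series, which $\mathcal D$ does not allow. The next one uses series composition only with a *thin* reader, that is, an edge $st$ with members of $\mathcal D$ attached at $s$. A member of $\mathcal D$ followed in series by a thin reader is again in $\mathcal D$, by attachment and extension.

**LEMMA 5.3.** *If $b-1$ is a power of two, then $\{k\}$-readers in $\mathcal D$ for $k=1,\dots,b$, all for the same $b$-vector, can be constructed in time $2^{O(\log^2b)}$. The $\{1\}$-reader is thin.*

*Proof.* For $b=2$, apply the construction of Lemma 5.2 to an edge, keeping only one of the two edges that end at $t$. Identity (5.2) remains true. Keeping $st$ gives a thin $\{1\}$-reader, and keeping $ut$ gives a $\{2\}$-reader.

Given readers for $a=(a_1,\dots,a_b)$, we construct readers for the $(2b-1)$-vector

$$a'=(\Lambda a_1,\dots,\Lambda a_b,a_2,\dots,a_b).$$

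Full readers and $\{k,l\}$-readers for $a$ are available in $\mathcal D$ by parallel composition. Take vertices $s,u,v,t$ and form three bundles.

- The bundle at $s$ contains full readers ending at $u$ and at $v$. Let $X$ and $X'$ be the inner products of $a$ with their outputs. Add the polynomial $g_s(\beta)=(1+a_1^2)(a\cdot\beta)^2$.
- The bundle at $u$ contains a full reader ending at $s$, and the thin $\{1\}$-reader ending at $v$. Put $Y=\sum_{l\geqslant2}a_lx_{e_l}$, where the $e_l$ are the outputs of the former. Add the polynomial $g_u(\gamma)=(\sum_{l\geqslant2}a_l\gamma_l)^2$.
- The bundle at $v$ contains the output edge of the thin reader, regarded as a reader for the vector $(1)$.

To read the position of $\Lambda a_k$ in $a'$, add to the bundle at $s$ a $\{k\}$-reader ending at $t$. To read the position of $a_k$, where $k\geqslant2$, add instead an output edge $vt$ to the bundle at $v$, and add $(\gamma_1-\gamma_k)^2$ to $g_u$. In both cases put

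$$p'=\Lambda\bar p_s+Y,$$

$$E'=\Lambda^2(\bar E_s+\bar E_u+\bar E_v)-(\Lambda\bar p_u-X)^2-(\Lambda\bar p_v+a_1X')^2+\hat g_s+\hat g_u.$$

Then

$$\begin{aligned}E'-p'^2={}&\Lambda^2(\Pi_s+\Pi_u+\Pi_v)+2\Lambda(\bar p_uX-a_1\bar p_vX'-\bar p_sY)\\&+(\hat g_s+\hat g_u-X^2-a_1^2X'^2-Y^2).\end{aligned}\tag{5.3}$$

For large $\Lambda$, chosen in common for all positions, this is positive unless all three $\Pi$'s vanish. In that event the bundles at $s,u,v$ hold some $\beta$, some $\gamma$, and $\gamma_1$, respectively, and

$$X=X'=\bar p_s=a\cdot\beta,\qquad \bar p_u=Y+a_1\gamma_1,\qquad \bar p_v=\gamma_1.$$

The second term of (5.3) is then zero. The third is zero in the first case and $(\gamma_1-\gamma_k)^2$ in the second. At equality we thus have $p'=a'\cdot(\beta,\gamma_2,\dots,\gamma_b)$, and the output is $\beta_k$ or $\gamma_k$, as required. Every value of $(\beta,\gamma_2,\dots,\gamma_b)$ occurs, since $\gamma_1$ is ours to choose.

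The graph belongs to $\mathcal D$. Compose the two full readers between $s$ and $u$ in parallel, and attach the readers for $g_u$. Continue in series with the thin reader to $v$. Add the full reader from $s$ to $v$ in parallel, and attach the readers for $g_s$. Finally, either attach the result at $s$ to the $\{k\}$-reader, or extend $v$ to $t$. The new $\{1\}$-reader is thin.

Each step multiplies the size by $O(b^2)$, and there are $O(\log b)$ steps. The lengths of the numbers are bounded as in Lemma 5.2. □

### 5.3. Numerical Example

The first thin reader has two edges between $s$ and $u$, with variables $x,y$, and an output edge $st$, with variable $x'$. For $\Lambda=4$,

$$p=2(x+x')+y,\qquad E=8.5(x+x')+17y-(4y-x)^2.$$

The values of $E-p^2$ are as follows.

| $(x,x')$ | $(0,0)$ | $(1,1)$ | $(1,0)$ | $(0,1)$ |
|---|---|---|---|---|
| $y=0$ | 0 | 0 | 3.5 | 4.5 |
| $y=1$ | 0 | 0 | 7.5 | 0.5 |

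Equality occurs at $p=0,1,4,5$, and the output is then the first digit of $p$ with respect to $a=(4,1)$.

### 5.4. Proof of the Lower Bounds in Theorem 1.1

We use Lemma 5.2 in case (c) and Lemma 5.3 in case (b). By Lemmas 4.1 and 5.1, all networks constructed below belong to $\mathcal C$.

*Evaluations.* Apply Lemma 5.1 to a full reader with objective $E-p^2$. The factory $s$ has a strictly concave cost, and takes $2^b$ different outputs in optimal plans.

Suppose a correct deterministic algorithm makes fewer than $2^b-2$ evaluations on this instance. Then some positive optimal output $z^0$ is neither an evaluated point nor the output of $s$ in the returned solution. Replace $f_s$ by its chord on a small interval around $z^0$ that avoids all those points. This preserves concavity and monotonicity and lowers the optimal value. The algorithm returns the same solution at the same cost, a contradiction.

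Since $n=O(b^2)$ in case (c) and $n=2^{O(\log^2b)}$ in case (b), the two bounds follow.

*The quadratic case.* Take an instance $F$ of the NP-hard maximum cut problem [10], padded to an admissible number $b$ of vertices. Form a bundle at $s$ with the polynomial

$$g(\beta)=-\sum_{kl\in E(F)}(\beta_k-\beta_l)^2.$$

The function $M\Pi_s+\hat g$ has the form (5.1). For large $M$ of polynomial length, its minimum is the negative of the maximum cut of $F$. In case (c) the reduction takes polynomial time, which proves NP-hardness.

In case (b) it takes time $2^{O(\log^2b)}$. A quasi-polynomial algorithm would therefore put NP in quasi-polynomial time. On the other hand, NP-hardness and the upper bound would put NP in SUBEXP. Either conclusion implies $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. □

## 6. Application to Head-and-Branch Networks and Other Classes

Case (a) includes outerplanar networks, networks of bounded pathwidth, and networks without a $K_{2,m}$ minor for fixed $m$. It is preserved when a fixed number of head factories with arbitrary neighborhoods is added, because a large product $T'\times K_2$ contains many disjoint copies of $T\times K_2$.

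Case (b) includes the class of all minors of the graphs $T\times K_2$. Indeed, join three disjoint triangles in a ring by three disjoint edges. The result is series-parallel and has maximum degree three, so as a minor it would occur as a subdivision. Every cycle of $T\times K_2$ has exactly two rungs. Each subdivided triangle would contain a rung, and a cycle around the ring could pass through three of them, which is impossible.

**COROLLARY 6.1.** *Fix $k$. Suppose the network can be emptied in $k$ stages, each deleting one vertex from every component. Then Algorithm A solves (P) in a number of operations polynomial in $n$.*

*Proof.* The treewidth is less than $k$. Apply Lemmas 3.2 and 3.1(ii) $k$ times, to obtain $R=O(1)$ and $W=n^{O(1)}$. Then use Corollary 3.3. □

Problem (P2) of [13] is the case $k=3$: delete the head factory, then the branch factories, then the warehouses. The corollary removes the dependence on the total demand, and it covers hierarchies of any fixed depth. It does not extend to all of case (a).

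**THEOREM 6.2.** *On networks of pathwidth bounded by some absolute constant, every deterministic algorithm for (P) needs $n^{\Omega(\log n)}$ evaluations in the worst case.*

*Proof.* Carstensen [4] (see also [9]) constructed acyclic digraphs with $m$ vertices and arc lengths $c_e+\lambda a_e$ whose shortest path length, as a function of $\lambda$, has $m^{\Omega(\log m)}$ breakpoints. By subdividing arcs, assume that the digraph is layered. The lower convex hull of the points $(a(P),c(P))$, over source-to-sink paths $P$, has $m^{\Omega(\log m)}$ vertices. Let $\varphi$ be a convex function extending this hull.

For the $k$th layer of arcs, create a warehouse of demand one, adjacent to a factory $m_e$ for each arc $e$ of that layer. As in Lemma 5.1, force $m_e$ to serve all or none of its neighbors, and charge it $c_e$ when it serves them. Exactly one arc is thus selected in each layer.

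Number the vertices of the digraph. Using the links of Lemma 5.1, let a selected arc of layer $k$ contribute $a_e$ to a head factory, the number of its tail to a factory $u_{k-1}$, and the number of its head to a factory $u_k$. The identity $(y-y')^2=2y^2+2y'^2-(y+y')^2$ lets us penalize, by concave costs, consecutive selected arcs that do not meet. With large penalties the selected arcs form a path $P$. Give the head factory the cost $-\varphi(a(P))$, a concave function of its output.

The network has $m^{O(1)}$ vertices. It has bounded pathwidth, as one sees by sweeping the layers one arc at a time. Every vertex of the hull gives an optimal plan. The chord argument of Section 5.4 applies at every interior vertex of the hull, since $-\varphi$ has a kink there. □

**REMARK.** Production capacities, as in problem (P1) of [13], are outside Theorem 1.1. We have not determined the exact growth rate in case (b), nor exactly which classes in case (a) admit a polynomial algorithm. □
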